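# Optimal Rates for MIDAS Regressions with Errors-in-the-Variables and a Long Lag Window

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how many lags an ADL-MIDAS regression can afford when its variables carry measurement error. The model is Gaussian, with one-parameter Beta weights (shape $\theta>1$), known error variances, and a regressor whose spectral density is bounded above and away from zero. The number of lags $J$ grows, possibly in proportion to the sample size $T$. The total effect $b$ has a known order between $1$ and $\sqrt J$. For a fixed positive error variance in the regressor, the minimax rates of the autoregressive coefficients, the impact coefficient, $\theta$ and $\log b$ are found over compact parameter sets, and one estimator attains all of them. If $\theta>3/2$, the best rate for $\theta$ and $\log b$ is $\sqrt{J/T}$, whatever the order of $b$. If $J$ is proportional to $T$ and $b\to\infty$, these two can be estimated consistently on $\theta\le 3/2$ but not on $\theta>3/2$. For $b$ of order $\sqrt J$ and $J=o(T)$, the existing corrected profile estimator misses the optimal rates of the autoregressive and impact coefficients by powers of $J$.

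**Keywords-** MIDAS regression, Measurement error, Lag length, Minimax rate, Corrected score function.

## 1. INTRODUCTION

A low frequency variable often responds to a long history of a high frequency variable. The Mixed Data Sampling (MIDAS) regression of Ghysels et al. (2004) ties all $J$ lag coefficients to a few parameters, for instance through Beta weights (Ghysels et al., 2007). Ghysels and Qian (2019) estimate it by profiling. A longer window adds no parameters, so it appears to cost little.

Kaur et al. (2026) added measurement error (ME) to both variables of the autoregressive version, the ADL-MIDAS model. They corrected the profile estimator by the method of Nakamura (1990), taking the error variances as known. Their theory keeps $J$ fixed, but their simulations deteriorate as $J$ grows. This raises a question. How much must any estimator lose when the window is long, and how much of that loss is due to ME?

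We answer this question, up to constant factors, for the Gaussian model of Section 2. The cost of ME depends on the single number $K\asymp1+\sigma_v b$, where $\sigma_v^2$ is the error variance of the regressor. The table shows the case $b\asymp\sqrt J$, in which the regressor explains a stable share of the variance of the response.

| Parameter | Optimal rate, $\sigma_v=0$ | Optimal rate, fixed $\sigma_v>0$ | Corrected profile estimator, fixed $\sigma_v>0$ |
|---|---|---|---|
| Autoregressive vector | $T^{-1/2}$ | $T^{-1/2}$ | $(J/T)^{1/2}$ |
| Log of the lag-zero (impact) coefficient | $T^{-1/2}$ | $J^{1/4}T^{-1/2}$ | $(J/T)^{1/2}$ |
| $\theta$ and $\log b$, $\theta>3/2$ | $T^{-1/2}$ | $(J/T)^{1/2}$ | $(J/T)^{1/2}$ |
| $\theta$ and $\log b$, $\theta=3/2$ | $T^{-1/2}$ | $(J/T)^{1/2}(\log J)^{-3/2}$ | $(J/T)^{1/2}$ |
| $\theta$ and $\log b$, $1<\theta<3/2$ | $T^{-1/2}$ | $J^{(2\theta-1)/4}T^{-1/2}/\log J$ | $(J/T)^{1/2}$ |

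The first column of rates assumes $J\log^2T=o(T)$. The second allows $J\asymp T$. The third assumes $J=o(T)$ and an interior parameter value.

Identification of dynamic errors-in-variables models with fixed dynamics is studied by Anderson and Deistler (1984) and Bottegal et al. (2011). Babii (2022) treats many high frequency lags by means of an instrument. Qiu et al. (2026) examine prewhitening in errors-in-variables regression with dependent data. We know of no earlier lower bound or optimal estimator for the present problem.

Several of the phenomena have relatives in other models. Windows proportional to the sample cause inconsistency in long-horizon regressions (Richardson and Stock, 1989). Under infill sampling only some covariance parameters are estimable (Zhang, 2004), and added noise produces fourth-root rates (Chen et al., 2000; Gloter and Jacod, 2001). The threshold $3/2$ corresponds to the square-integrable-derivative condition for Gaussian moving averages (Knight, 1992; Cheridito, 2004). Our estimator borrows lagged differences as instruments from panel data (Arellano and Bover, 1995). The proofs use two-point testing (Tsybakov, 2009) and peeling (van der Vaart and Wellner, 1996).

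Section 2 specifies the model. Section 3 derives the lower bounds and analyses the existing estimator. Section 4 constructs the optimal estimator. Section 5 treats special cases and Section 6 concludes. Results (A1)–(A9) are proved in the Appendix.

## 2. ADL-MIDAS ME MODEL WITH A LONG WINDOW

Let $\xi$ be sampled $m$ times per period. After a shift of the time index, the model of Kaur et al. (2026) is

$$
\mathcal Z_t=a+\sum_{i=1}^p\rho_i\mathcal Z_{t-i}+\sum_{j=0}^{J-1}\beta_j\xi_{mt-j}+\epsilon_t,\qquad y_t=\mathcal Z_t+u_t,\qquad x_k=\xi_k+v_k. \tag{2.1}
$$

The data are $y_1,\dots,y_T$ and $x_1,\dots,x_{mT}$. The Beta$(1,\theta)$ coefficients are written as

$$
\beta_j=\frac BJ\,\alpha\,g_\theta(1-j/J),\qquad g_\theta(s)=s^{\theta-1}.
$$

The known sequence $B$ fixes the order of $b=\sum_j\beta_j$, and $\alpha$ is the rescaled impact coefficient. Put $\psi=(\rho,\alpha,\theta)$ and $A(z)=1-\sum_i\rho_iz^i$.

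**Assumptions:**

(i) The sequences $\xi,\epsilon,u,v$ are independent and Gaussian. The process $\xi$ is stationary, with unknown mean and unknown spectral density $f$ satisfying $c\le f\le C$. The other three are iid with mean zero, and $c\le\sigma_\epsilon^2\le C$. The variances $\sigma_u^2,\sigma_v^2\in[0,C]$ are known and may depend on $T$.

(ii) The integers $m,p\ge1$ are fixed, and $\psi\in\Psi=\mathcal R\times[\alpha_1,\alpha_2]\times[\theta_1,\theta_2]$ with $0<\alpha_1<\alpha_2$ and $1<\theta_1<\theta_2$. The set $\mathcal R$ is compact and connected, with nonempty interior. For $\rho\in\mathcal R$, $A$ has no zero in $|z|\le1$, and $\mathcal Z$ is the stationary solution.

(iii) $J\to\infty$, $J\le mT/2$ and $1\le B\le\sqrt J$.

(iv) Either $\sigma_v\ge c$, or $J\log^2T/T\to0$.

The bound $B\le\sqrt J$ keeps the variance of $y_t$ bounded. Assumption (iv) is needed only for the estimator of Section 4.

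**Notation.** Constants in $\lesssim$ and $\asymp$ depend only on the assumptions, and statements are for large $T$. The symbol $O_p$ is uniform over the admissible models. A superscript $0$ marks true values, $\delta$ marks a difference from them, and a dot denotes $\partial/\partial\theta$. An integral without limits is an average over $[-\pi,\pi]$. For a filter $h$, we write $\mathcal Fh(\omega)=\sum_jh_je^{-ij\omega}$. Define

$$
\nu=\frac B{\sqrt J},\qquad K=1+\sigma_vB,\qquad L=\log(eK),
$$

$$
\Lambda(\theta)^2=\int_0^Le^{(3-2\theta)\tau}d\tau,\qquad \mathcal I(\theta)=\int_0^L\tau^2e^{(3-2\theta)\tau}d\tau .
$$

The optimal rates will be

$$
r_\rho=\frac1{\sqrt T},\qquad r_\alpha=\frac{\sqrt K}{\nu\sqrt T},\qquad r_\theta=r_{\log b}=\frac{K}{\nu\sqrt{T\,\mathcal I(\theta^0)}}. \tag{2.2}
$$

For fixed $\theta$, the order of $\mathcal I(\theta)$ is $1$ if $\theta>3/2$, $L^3$ if $\theta=3/2$, and $K^{3-2\theta}L^2$ if $\theta<3/2$. Note also that $K\lesssim B$, that $K/(\nu\sqrt T)\lesssim1$, and that $-\partial_\theta\log b\asymp1$.

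The regressions use the $n\asymp T$ dates $\max(p+1,\lceil J/m\rceil)<t\le T$. A stationary process is identified with its vector of values on these dates. Let

$$
Y_i=(y_{t-i})_t,\qquad X(\theta)=\Big(\frac BJ\sum_jg_\theta(1-j/J)\,x_{mt-j}\Big)_t,\qquad e(\psi)=Y_0-\sum_{i=1}^p\rho_iY_i-\alpha X(\theta).
$$

Superscripts $\xi$ and $v$ denote the parts of a process driven by $\xi$ and $v$. Then

$$
e^0_t:=e_t(\psi^0)=a+\epsilon_t+u_t-\sum_i\rho^0_iu_{t-i}-\alpha^0X^v_t(\theta^0). \tag{2.3}
$$

Two weightings are used. The first has $\Omega_0=\mathbf I$ and $w_0=1$. The second has

$$
\Omega_1=\mathbf I+\frac{K^2}J\Big((1-1/J)^{|t-t'|}\Big)_{t,t'},\qquad w_1(\lambda)=\frac{1+J^2\lambda^2}{1+J^2\lambda^2+K^2}\quad(|\lambda|\le\pi),
$$

with $w_1$ extended periodically. For $k=0,1$ put

$$
W_k=\Omega_k^{-1}-\frac{\Omega_k^{-1}\mathbf 1\mathbf 1'\Omega_k^{-1}}{\mathbf 1'\Omega_k^{-1}\mathbf 1},\qquad \langle U,V\rangle_k=\frac{U'W_kV}n,\qquad [U,V]_k=\langle U,V\rangle_k-E\langle U,V\rangle_k .
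$$

Since $W_k\mathbf 1=0$, the intercept and all means drop out of these forms. If $U$ has spectral density $S_U$, normalised so that $\operatorname{Var}U_t=\int S_U$, put

$$
\|U\|_k^2=\int w_kS_U,\qquad \|U\|_{k,\infty}^2=\sup w_kS_U .
$$

## 3. EFFECT OF MEASUREMENT ERROR IN A LONG WINDOW

### Effect of ME on Every Estimator

Take $\psi^0,\psi^1\in\Psi$. Build the responses $y^0,y^1$ from the same $\xi,\epsilon,u$, with intercepts that give them equal means. Let $\mathrm{KL}$ be the Kullback–Leibler divergence between the two laws of the data. Revealing the entire path of $x$ can only increase it, and the law of that path does not depend on $\psi$.

Write $y^i=M^i+R^i$ with $M^i=E[y^i\mid x]$, so that $R^i$ is independent of $x$. The process $\xi-E[\xi\mid x]$ has spectral density $\sigma_v^2f/(f+\sigma_v^2)\asymp\sigma_v^2$. By (A5) and the aliasing formula in (A9),

$$
S_{R^i}(\lambda)\asymp1+\frac{\sigma_v^2B^2}{1+J^2\lambda^2}\asymp\frac1{w_1(\lambda)} .
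$$

By (A1), applied to all $T$ dates, the covariance matrix $\Sigma_i$ of $R^i$ lies between two constant multiples of $\Omega_1$. The Gaussian divergence formula therefore gives

$$
\mathrm{KL}\lesssim E(M^1-M^0)'\Omega_1^{-1}(M^1-M^0)+\|\Omega_1^{-1/2}(\Sigma_1-\Sigma_0)\Omega_1^{-1/2}\|_F^2 .
$$

Now $\Sigma_1-\Sigma_0=\operatorname{Cov}(R^1-R^0,R^1)+\operatorname{Cov}(R^0,R^1-R^0)$. Any two random vectors satisfy $\|\operatorname{Cov}(U,V)\|_F^2\le\operatorname{tr}(\operatorname{Cov}U)\,\lambda_{\max}(\operatorname{Cov}V)$. Hence the second term is $\lesssim\operatorname{tr}\{\Omega_1^{-1}\operatorname{Cov}(R^1-R^0)\}$. Adding the first term and using (A1),

$$
\mathrm{KL}\lesssim\operatorname{tr}\{\Omega_1^{-1}\operatorname{Cov}(y^1-y^0)\}\asymp T\|y^1-y^0\|_1^2. \tag{3.1}
$$

If only $\rho$ changes, then $\operatorname{Var}(y^1_t-y^0_t)\lesssim|\delta\rho|^2$, so $\mathrm{KL}\lesssim T|\delta\rho|^2$. If only $(\alpha,\theta)$ changes, (A8) and (A9) give

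$$
\mathrm{KL}\lesssim\frac{T\nu^2}{K^2}\big\{K(\delta\alpha)^2+(\delta\Lambda)^2\big\}. \tag{3.2}
$$

Move one parameter at a time, with a small constant $c_1$:

$$
|\delta\rho|=c_1r_\rho,\qquad|\delta\alpha|=c_1r_\alpha,\qquad|\delta\Lambda|=\frac{c_1K}{\nu\sqrt T}.
$$

These moves are possible inside $\Psi$, because $\mathcal R$ is connected, $K/(\nu\sqrt T)\lesssim1$ and $|\dot\Lambda|\gtrsim1$. By (A6), the third move changes both $\theta$ and $\log b$ by an amount $\asymp r_\theta$. For small $c_1$ each move has $\mathrm{KL}\le1/8$, so by Pinsker's inequality the total variation distance is at most $1/4$. Every test between the two points then errs with probability at least $3/8$ at one of them. This proves the following.

**Proposition (1).** *Under Assumptions (i)–(iii), let $\gamma$ be any of $\rho,\alpha,\theta,\log b$. For every $\psi^0\in\Psi$ there is $\psi^1\in\Psi$, with $|\gamma^1-\gamma^0|\asymp r_\gamma$, such that every estimator $\hat\gamma$ satisfies*

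$$
\max_{i=0,1}P_{\psi^i}\big(|\hat\gamma-\gamma^i|\ge c\,r_\gamma\big)\ge\tfrac38 .
$$

*This remains true when $f$, $\sigma_\epsilon^2$ and the means of $x$ and $y$ are known.*

### Effect of ME on the Corrected Profile Estimator

Once $a$ and $\sigma_\epsilon^2$ are profiled out, the method of Kaur et al. (2026) minimises

$$
Q_0(\psi)=\langle e(\psi),e(\psi)\rangle_0-\sigma_u^2(1+|\rho|^2)-\sigma_v^2|\beta|^2 .
$$

Without constraints $Q_0$ can be unbounded below, so we let $\tilde\psi$ minimise it over $\Psi$. The population criterion is

$$
q(\psi)=\sigma_\epsilon^2\int\Big|\frac A{A^0}(e^{-i\lambda})\Big|^2+\int\Big|\frac A{A^0}(e^{-im\omega})\,\mathcal F\beta^0-\mathcal F\beta\Big|^2f ,
$$

and $EQ_0=q+O(B^2/n)$ by (A2) and (A9).

The series $A/A^0-1$ has no constant term, so the first integral is at least $1+c|\delta\rho|^2$. The square root of the second is at least $c|\delta\beta|-C|\delta\rho|$, since $|\beta^0|\lesssim\nu\le1$. With (A8), this gives

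$$
q(\psi)-q(\psi^0)\gtrsim d_0^2,\qquad d_0:=|\delta\rho|+\nu(|\delta\alpha|+|\delta\theta|). \tag{3.3}
$$

Next, $e^0-e(\psi)=\sum_i\delta\rho_iY_i+D$, where

$$
D=\alpha X(\theta)-\alpha^0X(\theta^0)=\delta\alpha\,X(\theta^0)+\alpha\int_{\theta^0}^\theta\dot X(\vartheta)\,d\vartheta. \tag{3.4}
$$

By (A9), the family $\{e^0-e(\psi):d_0\le r\}$ has size $(r,B)$ for $k=0$, in the sense of (A3). Also $\|e^0\|_{0,\infty}\lesssim B$. So the centred part of $Q_0(\psi)-Q_0(\psi^0)$ has expected absolute supremum $\lesssim rB/\sqrt n$ on $\{d_0\le r\}$. Since $Q_0(\tilde\psi)\le Q_0(\psi^0)$, (A4) yields

$$
d_0(\tilde\psi)=O_p(B/\sqrt T). \tag{3.5}
$$

We now show that (3.5) is sharp when $B=\sqrt J$, $\sigma_v\ge c$, $J/T\to0$ and $\psi^0$ is a fixed interior point. In this case (3.5) gives consistency. Take all processes to be centred, and put

$$
V=(Y_1,\dots,Y_p,X(\theta^0),\alpha^0\dot X(\theta^0)),\qquad S=\frac1n\sum_t(V_te_t^0-EV_te^0_t),\qquad H=\tfrac12\nabla^2q(\psi^0).
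$$

The derivatives of $q$ up to order three are bounded, and $H\ge c\mathbf I$ by (3.3). The processes $Y_i$ and $\partial_\theta^jX(\theta)$, $j\le2$, form a family of size $(1,\sqrt J)$, as is seen by integrating the next derivative. By (A2) and (A3), $\nabla^2(Q_0-q)=O_p(\sqrt{J/n})$ uniformly on $\Psi$. Also $\nabla Q_0(\psi^0)=-2S+O_p(J/n)$ and $E|S|^2\lesssim J/n$. The first-order conditions give

$$
\tilde\psi-\psi^0=H^{-1}S+o_p(\sqrt{J/n}). \tag{3.6}
$$

Let $\gamma$ be one of $\sum_i\rho_i,\alpha,\theta,\log b$, and put $l=H^{-1}\nabla\gamma=(l_1,\dots,l_p,l_\alpha,l_\theta)'$. The vector $l$ is bounded and $l'\nabla\gamma\ge c$. Hence $(\sum_il_i,l_\alpha,l_\theta)$ stays away from zero.

Let $h$ and $\chi$ be the filters that $l'V_t$ applies to $v$ and $\xi$. Then

$$
h_j=J^{-1/2}(l_\alpha g_{\theta^0}+l_\theta\alpha^0\dot g_{\theta^0})(1-j/J),\qquad \mathcal F\chi=\mathcal Fh+\frac{\sum_{k=1}^pl_ke^{-ikm\omega}}{A^0(e^{-im\omega})}\mathcal F\beta^0 .
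$$

The parts of $l'S$ that come from different pairs of the sources $\xi,\epsilon,u,v$ are uncorrelated. By (2.3), the $(\xi,v)$ part is $-\xi'\mathbf Nv/n$, where $\mathbf N_{kk'}=\sum_t\chi_{mt-k}\beta^0_{mt-k'}$. Its variance is $\gtrsim\|\mathbf N\|_F^2/n^2$.

The diagonal $k'-k=i$ of $\mathbf N$ has at most $mT$ nonzero entries, and they sum to $n\sum_j\chi_{j+i}\beta^0_j$. Cauchy–Schwarz and Parseval give $\|\mathbf N\|_F^2\gtrsim n\int|\mathcal F\chi|^2|\mathcal F\beta^0|^2$. The same argument applies to the symmetrised matrix of the $(v,v)$ part. Thus

$$
\operatorname{Var}(l'S)\gtrsim\frac1n\int\Big\{|\mathcal F\chi|^2|\mathcal F\beta^0|^2+\big(\operatorname{Re}\mathcal Fh\,\overline{\mathcal F\beta^0}\big)^2\Big\}. \tag{3.7}
$$

Suppose that $(n/J)\operatorname{Var}(l'S)\to0$ along a subsequence, on which we may assume that $l$ converges. Put $\omega=\tau/J$ and $G(\tau)=\int_0^1g_{\theta^0}(1-s)e^{-i\tau s}ds$. By (3.7) and Fatou's lemma, the limit of $l$ satisfies

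$$
\Big\{\Big(\frac{\sum_il_i}{A^0(1)}+l_\alpha\Big)G+l_\theta\alpha^0\dot G\Big\}G\equiv0,\qquad\operatorname{Re}\{(l_\alpha G+l_\theta\alpha^0\dot G)\overline G\}\equiv0 .
$$

The functions $G$ and $\dot G$ are entire and linearly independent. The first identity therefore gives $l_\theta=0$ and $\sum_il_i=-A^0(1)l_\alpha$. The second then gives $l_\alpha=0$, a contradiction.

Hence $\operatorname{Var}(l'S)\asymp J/n$. The variable $l'S$ is a centred quadratic form in independent standard normal variables, with eigenvalues at most $\|l'V\|_{0,\infty}\|e^0\|_{0,\infty}/n\lesssim J/n$ in absolute value. These are negligible compared with its standard deviation, so Lindeberg's condition holds. Together with (3.6), this proves the following.

**Proposition (2).** *Under Assumptions (i)–(iii), suppose that $B=\sqrt J$, $\sigma_v\ge c$, $J/T\to0$ and $\psi^0$ is a fixed interior point of $\Psi$. For each $\gamma$ among $\sum_i\rho_i,\alpha,\theta,\log b$, there is a sequence $s_T\asymp\sqrt{J/T}$ such that*

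$$
(\tilde\gamma-\gamma^0)/s_T\xrightarrow{d}N(0,1).
$$

For fixed $J$, Kaur et al. (2026, Proposition 1(ii)) state a covariance that is $\sigma_\epsilon^2H^{-1}/T$ in the present notation. In the setting of Proposition (2), intervals based on that formula have width $O(T^{-1/2})$, so their coverage tends to zero.

## 4. ESTIMATOR FOR A LONG WINDOW

### Rate-Optimal Estimator

Each error $v_k$ enters about $J/m$ consecutive equations. The usual correction removes the resulting bias but ignores this serial dependence. Weighting by $\Omega_1^{-1}$ accounts for the dependence, but it makes the lagged responses endogenous. For this reason $\rho$ is estimated separately.

**Step 1.** Compute the corrected profile estimator $\tilde\psi$.

**Step 2.** With $z_k=Y_k-Y_{k+1}$ and $\rho_{p+1}=0$, let $\hat\rho$ solve the linear equations

$$
\langle z_k,e(\rho,\tilde\alpha,\tilde\theta)\rangle_0+\sigma_u^2(\rho_k-\rho_{k+1})=0,\qquad k=1,\dots,p. \tag{4.1}
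$$

If the system is singular, put $\hat\rho=\tilde\rho$.

**Step 3.** Let $(\hat\alpha,\hat\theta)$ minimise, over $[\alpha_1,\alpha_2]\times[\theta_1,\theta_2]$,

$$
Q_1(\alpha,\theta)=\langle e(\hat\rho,\alpha,\theta),e(\hat\rho,\alpha,\theta)\rangle_1-\frac{\sigma_v^2}n\operatorname{tr}(W_1\Gamma),\qquad\Gamma_{tt'}=\sum_j\beta_j\beta_{j+m|t-t'|},
$$

where $\beta_j=0$ for $j\ge J$. Let $\hat b$ be the implied total effect. Since $Q_1$ is quadratic in $\alpha$, this step is again a one-dimensional profile search.

### Large Sample Properties

Consider Step 2. Differencing multiplies a spectral density by at most $\lambda^2$. By (A9), $\|z_k\|_{0,\infty}\lesssim1$ and $\|z_k^\xi\|_0\lesssim B/J$. By (A2) and (A3),

$$
\langle z_k,U\rangle_0=\operatorname{Cov}(z_{k,t},U_t)+O_p(n^{-1/2})
$$

for $U=e^0$, for $U=Y_i$, and uniformly for the processes $U=D$ in (3.4). Moreover,

$$
\operatorname{Cov}(z_{k,t},e^0_t)=-\sigma_u^2(\rho^0_k-\rho^0_{k+1}),\qquad|\operatorname{Cov}(z_{k,t},D_t)|\le\|z_k^\xi\|_0\|D\|_0\lesssim\frac BJ\,d_0 .
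$$

By (3.5), the last bound at $\tilde\psi$ is $O_p(B^2/(J\sqrt T))=O_p(T^{-1/2})$. This holds even if $\tilde\psi$ is inconsistent. Hence the left side of (4.1) at $\rho^0$ is $O_p(T^{-1/2})$.

The coefficient matrix of $\rho$ in (4.1) is $-\mathbf M+o_p(1)$, where $\mathbf M_{ki}=\operatorname{Cov}(\mathcal Z_{t-k}-\mathcal Z_{t-k-1},\mathcal Z_{t-i})$. Since $S_{\mathcal Z}\ge c$, every $l\in\mathbb R^p$ satisfies

$$
l'\mathbf Ml=\int(1-\cos\lambda)\Big|\sum_kl_ke^{ik\lambda}\Big|^2S_{\mathcal Z}\gtrsim|l|^2 .
$$

Therefore $\hat\rho-\rho^0=O_p(T^{-1/2})$.

Now consider Step 3. The trace term in $Q_1$ equals $\alpha^2E\langle X^v(\theta),X^v(\theta)\rangle_1$. Expanding the square and using (2.3) gives the identity

$$
Q_1(\alpha,\theta)-Q_1(\alpha^0,\theta^0)=E\langle D^\xi,D^\xi\rangle_1+[D,D]_1-2[D,e^0]_1+2\sum_i(\hat\rho_i-\rho_i^0)\langle Y_i,D\rangle_1. \tag{4.2}
$$

Put

$$
d=\frac\nu K\big(\sqrt K\,|\delta\alpha|+|\delta\Lambda|\big),\qquad r_\infty(r)=\min(B/K,\sqrt J\,r).
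$$

By (A8) and (A9), $\|D^\xi\|_1\asymp d$. By (A7) and (A9),

$$
\|X(\theta)\|_1\lesssim\frac\nu{\sqrt K},\qquad\|\dot X(\theta)\|_1\lesssim\frac{\nu|\dot\Lambda(\theta)|}K,\qquad\|X(\theta)\|_{1,\infty}+\|\dot X(\theta)\|_{1,\infty}\lesssim\frac BK .
$$

On $\{d\le r\}$ we have $|\delta\alpha|+|\delta\theta|\lesssim\min(1,rK/\nu)$. Since $\Lambda$ is monotone, (3.4) shows that $\{D:d\le r\}$ has size $(r,r_\infty(r))$ for $k=1$. Also $\|e^0\|_{1,\infty}\lesssim1$ and $\|Y_i\|_1\lesssim1$. Hence (A2) and (A3) give

$$
E\langle D^\xi,D^\xi\rangle_1\ge cd^2-\frac{C\,r_\infty(d)^2}n, \tag{4.3}
$$

$$
E\sup_{d\le r}\Big\{|[D,D]_1|+|[D,e^0]_1|+\frac1{\sqrt n}\sum_i|\langle Y_i,D\rangle_1|\Big\}\lesssim\frac{r\{1+r_\infty(r)\}}{\sqrt n}. \tag{4.4}
$$

If $\sigma_v\ge c$, then $r_\infty\lesssim1$. So (4.3) is at least $cd^2-C/n$, and (4.4) is $\lesssim r/\sqrt n$. In the other case of Assumption (iv), (4.3) is at least $cd^2/2$, and (4.4) is $\lesssim r/\sqrt n+r^2\sqrt{J/n}$, where $\sqrt{J/n}\log n\to0$.

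At $(\hat\alpha,\hat\theta)$, the difference (4.2) is nonpositive. Apply (A4) on the event $|\hat\rho-\rho^0|\le M/\sqrt n$, whose probability is close to one for large $M$. In both cases $d(\hat\alpha,\hat\theta)=O_p(T^{-1/2})$, that is,

$$
\hat\alpha-\alpha^0=O_p(r_\alpha),\qquad\Lambda(\hat\theta)-\Lambda(\theta^0)=O_p\Big(\frac K{\nu\sqrt T}\Big).
$$

The last rate is bounded, so (A6) gives $\hat\theta-\theta^0=O_p(r_\theta)$. Finally, $|\delta\log b|\lesssim|\delta\alpha|+|\delta\theta|$, and $r_\alpha\lesssim r_\theta$ because $\mathcal I\lesssim K$. This proves the main result.

**Proposition (3).** *Under Assumptions (i)–(iv), uniformly over the admissible models,*

$$
\hat\rho-\rho^0=O_p(r_\rho),\qquad\hat\alpha-\alpha^0=O_p(r_\alpha),\qquad\hat\theta-\theta^0=O_p(r_\theta),\qquad\log(\hat b/b^0)=O_p(r_\theta).
$$

*By Proposition (1), all the rates in (2.2) are minimax optimal, including their logarithmic factors.*

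## 5. SPECIAL CASES

**Stable explained variance.** Taking $B=\sqrt J$ in Propositions (1)–(3) gives the table in Section 1. Under the conditions of Proposition (2), the corrected profile estimator loses a factor $\sqrt J$ for $\rho$ and a factor $J^{1/4}$ for $\alpha$. It has the optimal rate for $\theta$ exactly when $\theta>3/2$.

**Fixed total effect.** The simulations of Kaur et al. (2026) keep $b=1$. Then $K\asymp1$, and the optimal rate for $\theta$ and $b$ is $\sqrt{J/T}$ with or without ME, subject to Assumption (iv). At the level of rates, the loss in that design comes from the weakening signal.

**Strong effects.** Without ME in the regressor, $r_\theta\asymp B^{-1}\sqrt{J/T}$. With $\sigma_v\ge c$ and $\theta>3/2$, it is $\sqrt{J/T}$ for every admissible $B$. A stronger effect magnifies the error $v$ as much as it magnifies the signal. The error $u$ in the response changes none of the rates.

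**Windows proportional to the sample.** Let $J\asymp T$, $\sigma_v\ge c$ and $B\to\infty$. Then $\rho$ is estimated at rate $T^{-1/2}$ and $\alpha$ at rate $B^{-1/2}$. For $\theta^0\le3/2$ we have $r_\theta\lesssim(\log B)^{-3/2}$, so $\hat\theta$ and $\log\hat b$ are consistent.

Now take two fixed parameter points that differ only in $\theta$, with both values above $3/2$. There $\Lambda$ stays bounded, so (3.2) gives $\mathrm{KL}=O(1)$. The two error probabilities of any test sum to at least $e^{-\mathrm{KL}}/2$ (Tsybakov, 2009, Theorem 2.2). Hence no estimator of $\theta$ or $\log b$ is consistent at both points.

**Exponential Almon weights.** The last impossibility result is not peculiar to Beta weights. Let

$$
\beta_j=\frac{\alpha B}J\exp\{-\kappa_1(j/J)-\kappa_2(j/J)^2\},\qquad\kappa_1>0,\quad\kappa_1+2\kappa_2>0 .
$$

These weights satisfy the first part of (A5), so (3.1) holds. Replace $(\kappa_1,\kappa_2)$ by $(\kappa_1+\eta,\kappa_2-\eta)$ for a small fixed $\eta>0$. The profile changes by a smooth function that vanishes at both ends of the window. By (A7) and (A9), $\mathrm{KL}\lesssim T\nu^2/K^2$, which is bounded when $J\asymp T$ and $\sigma_v\ge c$. Yet $\log b$ changes by an amount bounded away from zero, so it cannot be estimated consistently.

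## 6. CONCLUSIONS

In the Gaussian ADL-MIDAS model with a long window, ME in the regressor affects the parameters unequally. It leaves the optimal rate of the autoregressive coefficients unchanged. It multiplies that of the impact coefficient by $\sqrt K$. It multiplies those of the shape and the log total effect by $K/\sqrt{\mathcal I(\theta)}$, which changes form at $\theta=3/2$. Adding an instrumental variable step and a weighted profile step to the existing estimator attains all these rates.

The results concern rates. Efficiency constants and small sample behaviour are not studied. The faster rates for $\theta\le3/2$ come from the steep fall of the weights near lag $J$, so they rely on the Beta form and the window length being correctly specified.

## Appendix

### Quadratic Forms

Results (A1)–(A3) hold for both weightings, so the subscript $k$ is dropped. All processes are jointly Gaussian and stationary, and $\Sigma_U$ is the covariance matrix of $U$. Recall that $J\lesssim n$.

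**(A1)** *We have $\operatorname{tr}(\Omega^{-1}\Sigma_U)\asymp n\|U\|^2$ and $\Sigma_U\le C\|U\|_\infty^2\Omega$. If $S_U\asymp1/w$, then $c\Omega\le\Sigma_U\le C\Omega$.*

*Proof.* The case $k=0$ is immediate. For $k=1$, put $\phi=1-1/J$, $\Phi=(\phi^{|t-t'|})$ and $\zeta=\phi e^{i\lambda}$, so that $|1-\zeta|^2\asymp(1+J^2\lambda^2)/J^2$. The Toeplitz matrix $\Omega$ has symbol $1+(K^2/J)(1-\phi^2)/|1-\zeta|^2\asymp1/w$. This gives the matrix inequalities.

With $\mathbf e=(e^{it\lambda})_t$, the trace equals $\int\mathbf e^*\Omega^{-1}\mathbf e\,S_U$. It suffices to show that $\mathbf e^*\Omega^{-1}\mathbf e\asymp nw(\lambda)$. The inverse of an AR(1) correlation matrix gives

$$
\mathbf e^*\Phi^{-1}\mathbf e=1+\frac{(n-1)|1-\zeta|^2}{1-\phi^2}\lesssim\frac{n(1+J^2\lambda^2)}J .
$$

Since $\Omega\ge\mathbf I$ and $\Omega\ge(K^2/J)\Phi$, we get $\mathbf e^*\Omega^{-1}\mathbf e\lesssim n\min\{1,(1+J^2\lambda^2)/K^2\}\asymp nw$. Conversely,

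$$
\mathbf e^*\Phi\mathbf e=\frac{n(1-\phi^2)}{|1-\zeta|^2}-2\operatorname{Re}\frac{\zeta(1-\zeta^n)}{(1-\zeta)^2}\lesssim\frac{nJ}{1+J^2\lambda^2}.
$$

Thus $\mathbf e^*\Omega\mathbf e\lesssim n/w$, and Cauchy–Schwarz gives $\mathbf e^*\Omega^{-1}\mathbf e\ge n^2/\mathbf e^*\Omega\mathbf e\gtrsim nw$. ∎

**(A2)** *We have*

$$
c\|U\|^2-\frac{C\|U\|_\infty^2}n\le E\langle U,U\rangle\le C\|U\|^2,\qquad E[U,V]^2\lesssim\frac{\|U\|^2\|V\|_\infty^2}n .
$$

*The variance bound also holds with $\Omega^{-1}$ in place of $W$. For $k=0$, $E\langle U,V\rangle=\operatorname{Cov}(U_t,V_t)-\operatorname{Cov}(\bar U,\bar V)$, and the sample mean satisfies $\operatorname{Var}\bar U\le\min(\|U\|^2,\|U\|^2_\infty/n)$.*

*Proof.* Write $W=\Omega^{-1/2}P\Omega^{-1/2}$, where $P$ is an orthogonal projection of rank $n-1$. Inserting $P$ lowers the trace of $\Omega^{-1/2}\Sigma_U\Omega^{-1/2}$ by at most its largest eigenvalue, so (A1) gives the first claim. Write the centred vectors as $U=M_U\mathbf z$ and $V=M_V\mathbf z$, with $\mathbf z$ standard normal. Then

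$$
\operatorname{Var}(U'WV)\le2\|M_U'WM_V\|_F^2\le2\|\Omega^{-1/2}M_U\|_F^2\,\|\Omega^{-1/2}M_V\|_{\rm op}^2,
$$

with or without $P$, and (A1) applies. The statements for $k=0$ follow from the definitions. ∎

**(A3)** Say that a family of processes has *size* $(r,r_\infty)$ if each member can be written as an integral of processes $U_\zeta$ against a signed measure, where all these measures are dominated in absolute value by one nonrandom measure $\mu$, and the $\mu$-integrals of $\|U_\zeta\|$ and $\|U_\zeta\|_\infty$ are $\lesssim r$ and $\lesssim r_\infty$. *Then, with suprema over the family,*

$$
E\sup|[D_1,D_2]|\lesssim\frac{r\,r_\infty}{\sqrt n},\qquad E\sup|[D,V]|\lesssim\frac{r\|V\|_\infty}{\sqrt n},\qquad E\sup|\langle D,V\rangle|\lesssim r\|V\| .
$$

*Proof.* By bilinearity, the first supremum is at most the $\mu\otimes\mu$-integral of $|[U_\zeta,U_{\zeta'}]|$. Take expectations and use (A2). The other two are handled in the same way. The last uses $E|\langle U,V\rangle|\lesssim\|U\|\|V\|$, which follows from Cauchy–Schwarz and (A2). ∎

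**(A4)** *Let $d\ge0$ be a uniformly bounded function of the parameter, and let $\kappa\ge n^{-1/2}$. Suppose that an estimator satisfies $d(\hat\psi)^2\lesssim\kappa^2+R(\hat\psi)$, where $R\ge0$ and $E\sup_{d\le r}R\lesssim\kappa r+\varepsilon_nr^2$ for all $r>0$. If $\varepsilon_n\log n\to0$, then $d(\hat\psi)=O_p(\kappa)$.*

*Proof.* Let $M$ be large and $r=2^jM\kappa$, $j\ge1$. The event $r/2<d(\hat\psi)\le r$ forces $\sup_{d\le r}R\gtrsim r^2$. By Markov's inequality, its probability is $\lesssim2^{-j}/M+\varepsilon_n$. Only $O(\log n)$ of these events are nonempty, and summing over them proves the claim. ∎

### Beta Weights

A function $h$ on $(0,1]$ is extended by zero and identified with the filter $h_j=h(1-j/J)$. Put

$$
|h|_J^2=\frac1J\sum_{j\in\mathbb Z}h_j^2,\qquad N(h)^2=\frac1J\int w_1(m\omega)|\mathcal Fh(\omega)|^2\le|h|_J^2 .
$$

For $|\omega|\le\pi$ we have $w_1(m\omega)\le m^2w_1(\omega)$.

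**(A5)** *Suppose that $1=g_0\ge\dots\ge g_J=0$ and that $g_{j-1}-g_j\gtrsim1/J$ for $1\le j\le J/2$. Then $|\mathcal Fg(\omega)|\asymp J/(1+J|\omega|)$ on $[-\pi,\pi]$. This covers $g_\theta$. Also $|\mathcal F\dot g_\theta(\omega)|\lesssim J/(1+J|\omega|)$.*

*Proof.* If $J|\omega|\le1$, then $J\ge|\mathcal Fg|\ge\cos(1)\sum_jg_j\gtrsim J$. Otherwise use

$$
(1-e^{-i\omega})\mathcal Fg(\omega)=\sum_{j=1}^J(g_{j-1}-g_j)(1-e^{-ij\omega}).
$$

The modulus of the right side is at most $2$. Its real part is $\gtrsim J^{-1}\sum_{j\le J/2}(1-\cos j\omega)\gtrsim1$. The function $\dot g_\theta(s)=s^{\theta-1}\log s$ is bounded and has bounded total variation, uniformly in $\theta\ge\theta_1$. Summation by parts gives its bound. ∎

**(A6)** *We have $-\dot\Lambda\asymp\sqrt{\mathcal I}$, $1\lesssim\mathcal I\lesssim K$, and $|\log\mathcal I(\theta)-\log\mathcal I(\theta^0)|\lesssim|\delta\Lambda|$. Consequently, if $|\delta\Lambda|\le M$, then $|\delta\theta|\asymp|\delta\Lambda|/\sqrt{\mathcal I(\theta^0)}$, with constants depending on $M$.*

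*Proof.* Let $\mu_j$ be the $j$th moment of the density proportional to $e^{(3-2\theta)\tau}$ on $[0,L]$. If $(2\theta-3)L\le1$, then $\mu_j\asymp L^j$ for $j\le3$. Otherwise $\mu_j\asymp(2\theta-3)^{-j}$. In both cases $\mu_j\asymp\mu_1^j$. Differentiation gives

$$
\dot\Lambda=-\Lambda\mu_1,\qquad\mathcal I=\Lambda^2\mu_2,\qquad|\partial_\theta\log\mathcal I|=2\mu_3/\mu_2\asymp|\dot\Lambda|/\Lambda .
$$

Since $L\ge1$, both $\Lambda$ and $\mathcal I$ are $\gtrsim1$. Since $3-2\theta_1<1$, we have $\mathcal I\lesssim e^L\asymp K$. The claims follow. ∎

**(A7)** *If $h$ is absolutely continuous with $h(0)=h(1)=0$, then $N(h)^2\lesssim K^{-2}\int_0^1h'(s)^2ds$. Moreover, $N(g_\theta)\lesssim K^{-1/2}$ and $N(\dot g_\theta)\lesssim|\dot\Lambda(\theta)|/K$.*

*Proof.* Since $w_1(m\omega)\lesssim K^{-2}(1+J^2|1-e^{i\omega}|^2)$, Parseval gives

$$
N(h)^2\lesssim K^{-2}\Big\{|h|_J^2+J\sum_j(h_j-h_{j-1})^2\Big\}.
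$$

By Cauchy–Schwarz, each term in braces is at most $\int_0^1h'^2$. Next, (A5) gives $N(g_\theta)^2\lesssim\int_{\mathbb R}(1+\tau^2+K^2)^{-1}d\tau\lesssim1/K$.

For the last claim put $s_0=e^{-L}=1/(eK)$. Let $h$ equal $\dot g_\theta$ on $[s_0,1]$ and be linear on $[0,s_0]$, with $h(0)=0$. Note that $h(1)=0$. On $(0,s_0]$ both $|h|$ and $|\dot g_\theta|$ are $\lesssim s_0^{\theta-1}L$, and this interval contains at most $Js_0$ grid points. Restricting the integral that defines $\mathcal I$ to $[L-\frac12,L]$ shows that $s_0^{2\theta-3}L^2\lesssim\mathcal I(\theta)$. Hence

$$
|\dot g_\theta-h|_J^2\lesssim s_0^{2\theta-1}L^2\lesssim\frac{\mathcal I(\theta)}{K^2},\qquad\int_0^1h'^2\lesssim s_0^{2\theta-3}L^2+\int_0^L(1+\tau)^2e^{(3-2\theta)\tau}d\tau\lesssim\mathcal I(\theta).
$$

The first claim and (A6) complete the proof. ∎

**(A8)** *For $h=\alpha g_\theta-\alpha^0g_{\theta^0}$,*

$$
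|h|_J\asymp|\delta\alpha|+|\delta\theta|,\qquad K\,N(h)\asymp\sqrt K\,|\delta\alpha|+|\delta\Lambda| .
$$

*Proof.* The upper bounds follow from $h=\delta\alpha\,g_{\theta^0}+\alpha\int_{\theta^0}^\theta\dot g_\vartheta\,d\vartheta$ and (A7).

On $[\frac14,1]$ we have $|h(s)|\asymp|\delta\log\alpha+\delta\theta\log s|$. The Gram matrix of $1$ and $\log s$ over the grid points of this interval converges to a nonsingular matrix. This gives the first lower bound.

For the second, put $\ell=\lceil J/K\rceil$, $\eta=m\ell/J\asymp1/K$ and $\Delta h(s)=h(s)-h(s-\eta)$. We have $w_1\gtrsim K^{-2}$ and $w_1(\lambda)\gtrsim|1-e^{i\ell\lambda}|^2$. By Parseval,

$$
K\,N(h)\gtrsim\mathcal E:=|h|_J+K|\Delta h|_J .
$$

We already know that $|\delta\theta|\lesssim\mathcal E$. The two ends of the window give the remaining bounds.

*Near lag zero.* There are $\gtrsim J/K$ grid points $s$ in $(1-\min(\eta,\frac12),1]$. At each of them, $\Delta h(s+\eta)=-h(s)$ and $|h(s)|\ge c|\delta\alpha|-C|\delta\theta|/K$. Therefore

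$$
\sqrt K\,|\delta\alpha|\lesssim K|\Delta h|_J+|\delta\theta|\lesssim\mathcal E .
$$

*Near lag $J$.* Split the positive grid points into progressions $s_k=s_1+(k-1)\eta$ with $0<s_1\le\eta$. Along each one, $h(s_k)=\sum_{i\le k}\Delta h(s_i)$ and $k\eta\le s_k+\eta$. Hardy's inequality, $\sum_k(k^{-1}\sum_{i\le k}a_i)^2\le4\sum_ka_k^2$, gives

$$
\Big|\frac h{s+\eta}\Big|_J\le\frac2\eta|\Delta h|_J\lesssim\mathcal E .
$$

Also $|g_{\theta^0}/(s+\eta)|_J^2\le1/\eta\lesssim K$. Since $\alpha(g_\theta-g_{\theta^0})=h-\delta\alpha\,g_{\theta^0}$, the bound near lag zero now yields

$$
\Big|\frac{g_\theta-g_{\theta^0}}{s+\eta}\Big|_J\lesssim\mathcal E .
$$

Since $K\lesssim\sqrt J$, we have $e^{-L}\ge1/J$. For $s\in[e^{-L},1]$, the grid point $s^-=\lfloor Js\rfloor/J$ satisfies $s/2\le s^-\le s$ and $s^-+\eta\lesssim s$. The formula $|g_\theta-g_{\theta^0}|(s)=s^{\min(\theta,\theta^0)-1}(1-s^{|\delta\theta|})$ shows that the value at $s^-$ is at least a constant times the value at $s$. Hence

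$$
\mathcal E\gtrsim\Big\{\int_{e^{-L}}^1(s^{\theta-2}-s^{\theta^0-2})^2ds\Big\}^{1/2}\ge|\delta\Lambda| .
$$

The last step is the triangle inequality, because $\Lambda(\theta)$ is the $L^2[e^{-L},1]$ norm of $s^{\theta-2}$. ∎

**(A9)** *Let $U_t=(B/J)\sum_jh_jx_{mt-j}$, or the same with $\xi$ in place of $x$. Then*

$$
\|U\|_0\asymp\nu|h|_J,\qquad\|U\|_1\asymp\nu N(h),\qquad\|U\|_{0,\infty}\lesssim B\sup|h| .
$$

*With $\Pi(\lambda)=B^2/(1+J^2\lambda^2)$, the spectral densities of $X(\theta)$, $\dot X(\theta)$ and $y^\xi$ are $\lesssim\Pi$. Moreover, $S_y\lesssim1+\Pi$, $\operatorname{Var}y_t\lesssim1$ and $S_{e^0}\lesssim1+\sigma_v^2\Pi\asymp1/w_1$.*

*Proof.* Keeping every $m$th value of a process with spectral density $S$ gives the aliased density $m^{-1}\sum_{k=0}^{m-1}S((\lambda+2\pi k)/m)$. Its integral against a periodic weight $w$ is $\int w(m\omega)S(\omega)$. Since $f$ and $f+\sigma_v^2$ are both $\asymp1$, the first three statements follow.

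For $|\lambda|\le\pi$, every aliased frequency is at distance at least $|\lambda|/m$ from $2\pi\mathbb Z$, with equality for $k=0$. By (A5), the aliased version of $|\mathcal F\beta|^2$ is therefore $\asymp\Pi$, and that of $|\mathcal F\dot\beta|^2$ is $\lesssim\Pi$. The remaining statements follow from (2.1) and (2.3), since $|A|\asymp1$ on the unit circle and $\int\Pi\lesssim\nu^2\le1$. ∎
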